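\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Short Proof of Heisenberg-Limited Learning for Spin-Boson Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qubits coupled to bosonic modes describe many materials and most quantum hardware. The main theorem of Zhang, Lin, Narang and Luo states that all coefficients of such a Hamiltonian can be learned to error $\epsilon$ in total evolution time $\cO(\epsilon^{-1})$, with polylogarithmically many measurements and despite small state preparation and measurement errors. We give a short, self-contained proof. Random phase rotations hold a mode at a displaced position, where its coupling to the spins becomes a shift of a spin frequency. Every coefficient is then a frequency or a difference of two frequencies. The mean propagator of the protocol has a closed form, so the unbounded operators enter the error analysis only through an energy variance.
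\end{abstract}

\maketitle

\textit{Introduction}.--- Interactions between spins and oscillators govern electron-phonon systems, cavity and circuit QED, and trapped ions. Calibrating such a system means inferring its Hamiltonian from its dynamics. Repeating a fixed experiment gives root-mean-square error (RMSE) $\epsilon$ in total time $\cO(\epsilon^{-2})$, whereas the Heisenberg limit is $\cO(\epsilon^{-1})$. Interleaving the dynamics with random unitaries attains this limit for qubits~\cite{HTFS,Hu} and for bosons~\cite{Li}.

Zhang, Lin, Narang and Luo~\cite{ZLNL} treated the hybrid case. They first decouple the spins from the modes and learn each part separately. To find the couplings, they cancel the mode frequencies with the estimates just obtained, let the spins drive the modes to an amplitude proportional to the time $t$, and invert a linear system over spin eigenstates. This last stage is the delicate one. As they point out, their bound on the deviation from the effective dynamics does not cover it, and they study that deviation numerically. The stage is also sensitive to the residual detuning $\Delta$. Its signal is proportional to $\sin(\Delta t)/\Delta=t-\Delta^2t^3/6+\cdots$, and the correction is not small when $\Delta\sim\epsilon$ and $t\sim\epsilon^{-1}$. Their alternative scheme, based on distributed sensing, needs order $\epsilon^{-1}$ measurements.

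In this paper we prove their theorem without that stage. The experiment that learns a spin coefficient also learns a coupling, once the mode is displaced by one unit. No estimate is fed into a later experiment, no amplitude grows with time, and no matrix is inverted. One lemma controls the dynamics of every experiment.

The ingredients have precedents. Pauli randomization comes from Refs.~\cite{HTFS,Hu}, and phase randomization from Ref.~\cite{Li}. M\"obus \textit{et al.}~\cite{Mobus} recover bosonic coefficients from coherent-state energies using engineered dissipation. Closest to our protocol, Huang, Zhang and Luo~\cite{DRUT} displace a bosonic Hamiltonian, randomize its phase, and read its vacuum energy through ancilla-controlled evolution. We use their displacement, but the system's own spins supply the phase reference, so controlled evolution is unnecessary. Our contribution is this reduction of the hybrid problem, together with its short error analysis.

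\textit{Hybrid Hamiltonian learning}.--- Consider $N_q\ge1$ qubits and $N_b$ modes with
\begin{align}\label{eq:H}
H={}&\sum_{a\ne0}\xi_aE_a+\sum_n\omega_nb_n^\dagger b_n\nonumber\\
&+\sum_{a,n}E_a\,(\lambda_a^nX_n+\eta_a^nP_n),
\end{align}
where $b_n=(X_n+iP_n)/\sqrt2$, the $E_a$ are distinct known Pauli strings, and $E_0=I$. We omit $\xi_0$, which is an unobservable energy offset. The Hamiltonian of Ref.~\cite{ZLNL} is the case of $k$-local strings and $\eta_a^n=0$. The theorem there mentions $\eta_a^n$ without defining it, and we take it to be the momentum coupling.

Let $L$ be the number of coefficients. As usual they obey a known bound, and we choose the unit of time so that they lie in $[-1,1]$. The operator $H$ is self-adjoint and acts as written on Schwartz wavefunctions.

A \emph{run} prepares a state, alternates forward evolution under $H$ with known gates, and makes one two-outcome measurement. The state preparation and measurement (SPAM) error is at most $\delta$ if imperfect preparation and readout change the outcome probabilities of each run, conditioned on all earlier outcomes, by at most $\delta$. For example, it suffices that the trace-distance error of the input and the operator-norm error of the measurement effect sum to at most $\delta$.

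\begin{theorem}\label{thm}
For $0<\epsilon\le1/2$, there is a nonadaptive algorithm that uses the dynamics of any Hamiltonian of the form (\ref{eq:H}) to estimate each of $\xi_a$, $\omega_n$, $\lambda_a^n$ and $\eta_a^n$ with RMSE at most $\epsilon$, such that:
\begin{enumerate}
\item the total evolution time is $\cO(L\epsilon^{-1})$;
\item the number of measurements is $\cO(L\log^2\epsilon^{-1})$;
\item these guarantees hold under any SPAM error $\delta\le1/12$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

To prove Theorem~\ref{thm}, we produce bits whose means approximate $\cos ft$ and $\sin ft$, where $f$ is a coefficient or a sum of two coefficients. Constant accuracy is enough, by the following standard form of robust frequency estimation~\cite{Higgins,KLY,Li}. This lemma and Lemma~\ref{lem:rut} are both proved in full in the Supplementary Material.

\begin{lemma}\label{lem:rfe}
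Let $|f|\le2$ and $0<\epsilon\le1/2$. Suppose that for each $t\ge1$ there are two types of run, of duration at most $t$ and with outcomes $\pm1$, whose means conditioned on all earlier outcomes are within $5/12$ of $\cos ft$ and $\sin ft$, respectively. Then a fixed schedule of $\cO(\log^2\epsilon^{-1})$ runs, of total duration $\cO(\epsilon^{-1})$, estimates $f$ with RMSE at most $\epsilon$.
\end{lemma}

\textit{Random unitary transformation}.--- All runs use the same sequence. Choose a Pauli string $E\ne I$ and a gate $W$ from Table~\ref{tab}. Let
\begin{equation}
G=Q\otimes\exp\Big(i\sum_n\theta_nb_n^\dagger b_n\Big),
\end{equation}
where $Q$ is uniform among the Pauli strings commuting with $E$, each $\theta_n$ is uniform on $[0,2\pi)$, and all choices are independent. With independent copies $G_1,\dots,G_R$, apply
\begin{equation}\label{eq:V}
V(t)=\prod_{r=1}^RG_r^\dagger W^\dagger e^{-iHt/R}\,WG_r .
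\end{equation}

Label sectors by $j=(s,\bm m)$, where $s=\pm1$ is an eigenvalue of $E$ and $\bm m$ lists the boson numbers, and put
\begin{equation}
\Pi_j=\frac{I+sE}{2}\otimes|\bm m\rangle\langle\bm m|,\qquad
\rho_j=\frac{\Pi_j}{\tr\Pi_j}.
\end{equation}
Let $h_j$ and $v_j$ be the mean and variance of $H$ in the state $W\rho_jW^\dagger$. The random gates suppress transitions, so that each sector only accumulates the phase of its mean energy.

\begin{lemma}\label{lem:rut}
Let $K=\sum_jh_j\Pi_j$. For every unit vector $\psi$,
\begin{equation}\label{eq:dev}
\Ex\big\|V(t)\psi-e^{-iKt}\psi\big\|^2\le\frac{t^2}{R}\sum_jv_j\|\Pi_j\psi\|^2 .
\end{equation}
\end{lemma}

\begin{table}[b]
\caption{Settings of the sequence (\ref{eq:V}) and the resulting spin frequency $f$ in Eq.~(\ref{eq:K}). The last two rows, with $E_1=\sigma_1^z$, are needed only for couplings to the identity string.}
\label{tab}
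\begin{ruledtabular}
\begin{tabular}{ccc}
$E$ & $W$ & $f$\\ \hline
$E_a$ & $I$ & $\xi_a$\\
$E_a$ & $e^{-iP_n}$ & $\xi_a+\lambda_a^n$\\
$E_a$ & $e^{iX_n}$ & $\xi_a+\eta_a^n$\\
$E_1$ & $e^{-iE_1P_n}$ & $\xi_1+\lambda_0^n$\\
$E_1$ & $e^{iE_1X_n}$ & $\xi_1+\eta_0^n$
\end{tabular}
\end{ruledtabular}
\end{table}

\textit{Learning pure spin and boson coefficients}.--- Take $E=E_a$ with $a\ne0$, and $W=I$. In the product state $\rho_j$, the string $E$ has mean $s$, while every other nonidentity string and every quadrature has mean zero. Hence $h_j=s\xi_a+\sum_n\omega_nm_n$. In other words,
\begin{equation}\label{eq:K}
K=fE+\sum_n\omega_nb_n^\dagger b_n+\text{const},
\end{equation}
with $f=\xi_a$. Two probes read out the frequencies of any such $K$.

(i) \emph{Spin probe.} Put the modes in the vacuum. Pick a qubit in the support of $E$, and name its axes so that $E$ acts on it as $\sigma^z$. Prepare it in $|+\rangle$, and prepare each other qubit in a $+1$ eigenstate of its factor of $E$. After evolution under $K$ for time $t/2$, the chosen qubit has $\langle\sigma^x\rangle=\cos ft$ and $\langle\sigma^y\rangle=\sin ft$. Measure one of these two observables.

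(ii) \emph{Mode probe.} Prepare mode $n$ in the coherent state of amplitude $1/\sqrt2$, the other modes in the vacuum, and each qubit in $|0\rangle$. After evolution under $K$ for time $t$, the amplitude is $e^{-i\omega_nt}/\sqrt2$. A homodyne measurement of $X_n$ or $-P_n$ is then Gaussian with variance $1/2$ and mean $\mu=\cos\omega_nt$ or $\mu=\sin\omega_nt$. Record its sign, which has mean $\erf\mu$. Concavity gives $0.84x\le\erf x\le1.13x$ on $[0,1]$, and $\erf$ is odd, so $|\erf\mu-\mu|<1/6$.

\textit{Learning spin-boson couplings}.--- Keep $E=E_a$ and take $W=e^{-iP_n}$, which translates $X_n$ by one unit. The state $W\rho_jW^\dagger$ is again a product state. Now $X_n$ has mean $1$ and $b_n^\dagger b_n$ has mean $m_n+1/2$, while the other means are unchanged. Therefore
\begin{equation}
h_j=s(\xi_a+\lambda_a^n)+\sum_{n'}\omega_{n'}m_{n'}+\lambda_0^n+\frac{\omega_n}{2}.
\end{equation}
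This is Eq.~(\ref{eq:K}) with $f=\xi_a+\lambda_a^n$, which the spin probe measures.

A coupling $\lambda_0^n$ to the identity string shifts both spin sectors equally. To detect it, we displace the two sectors in opposite directions. Let $E_1=\sigma_1^z$, with zero coefficients if this string does not occur in $H$, and take $E=E_1$ and $W=e^{-iE_1P_n}$. Then $X_n$ has mean $s$, so
\begin{equation}
h_j=s(\xi_1+\lambda_0^n)+\sum_{n'}\omega_{n'}m_{n'}+\lambda_1^n+\frac{\omega_n}{2},
\end{equation}
and $f=\xi_1+\lambda_0^n$. Translating $P_n$ instead of $X_n$ replaces $\lambda$ by $\eta$ in both formulas. This establishes Table~\ref{tab}.

\textit{Error analysis}.--- It remains to choose $R$ and add up the errors. Conjugation by $W$ adds a Hermitian spin operator $S$ with $\|S\|\le1$ to one quadrature $Y\in\{X_n,P_n\}$, and so adds $SY+S^2/2$ to $b_n^\dagger b_n$. A unit vector $\phi$ in sector $(s,\bm m)$ satisfies
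\[
\|X_n\phi\|=\|P_n\phi\|=\sqrt{m_n+1/2}\le m_n+1
\]
for every $n$. Each of the $L$ terms of $H$ thus maps $W\phi$ to a vector of norm at most $2(1+|\bm m|)$, where $|\bm m|=\sum_nm_n$. It follows that
\begin{equation}
v_j\le4L^2(1+|\bm m|)^2 .
\end{equation}
In our inputs $|\bm m|$ is either zero or Poisson with mean $1/2$, so $(1+|\bm m|)^2$ has mean at most $11/4$. The right side of Eq.~(\ref{eq:dev}) is therefore at most $11L^2t^2/R$ for both probes.

The expectations of an observable of norm at most one in unit vectors $u$ and $w$ differ by at most $2\|u-w\|$. Take $R=\lceil(80Lt)^2\rceil$. By Jensen's inequality, using $V$ in place of the evolution under $K$ changes the mean outcome by at most $2\sqrt{11}/80<1/12$. SPAM changes it by at most $2\delta\le1/6$, and taking the sign in the mode probe costs at most $1/6$. The total is at most $5/12$, as Lemma~\ref{lem:rfe} requires.

Apply that lemma with accuracy $\epsilon/2$ to each $\omega_n$ and to each $f$ in Table~\ref{tab}. There are $L$ such frequencies, all in $[-2,2]$. Every coefficient is one of them or a difference of two, so its RMSE is at most $\epsilon$ by the triangle inequality in $L^2$. Summing the costs proves Theorem~\ref{thm}.\hfill$\square$

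\textit{Discussion}.--- The proof uses no locality assumption and no lower bound on the mode frequencies. The protocol needs no ancilla, squeezing, or controlled or reversed evolution under $H$. Beyond the operations in the main scheme of Ref.~\cite{ZLNL}, it uses displacement pulses of unit size. These are conditioned on a qubit, a standard hybrid gate~\cite{Liu}, only when an independent coupling to the identity string is to be learned. None of the models tabulated or simulated in Ref.~\cite{ZLNL} has such a parameter.

Additive homodyne noise fits into the same error budget. The comparison of $V$ with $e^{-iKt}$ holds for a noisy detector too, so the detector needs to be accurate only on the ideal output. There the quadrature density is at most $1/\sqrt\pi$, and independent noise $\zeta$ flips the recorded sign with probability at most $\Ex|\zeta|/\sqrt\pi$.

We have not optimized the resources that the theorem of Ref.~\cite{ZLNL} leaves free. The coefficients are learned one at a time, and a run of duration $t$ uses $\cO(L^2t^2)$ layers of pulses. For qubits, static fields can replace fast pulses~\cite{Static}, and it would be interesting to obtain a hybrid version of that result.

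\clearpage
\onecolumngrid
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Deviation from the effective dynamics}

The following is the short-time estimate behind the quantum Zeno effect~\cite{FP}, applied to the mean propagator. In finite dimensions, random products are analyzed through their mean in Ref.~\cite{CHKT}, and random decoupling is bounded through the Zeno limit of its average in Ref.~\cite{HBY}. Here the mean is a scalar on each sector, so an inequality between numbers suffices even though $H$ is unbounded.

\begin{proof}[Proof of Lemma~\ref{lem:rut}]
Put $\tau=t/R$ and expand the unitary $U=W^\dagger e^{-iH\tau}W$ as $\sum_FF\otimes U_F$, where $F$ runs over the Pauli strings and each $U_F$ is bounded. If $F\notin\{I,E\}$, then commuting with $E$ and commuting with $F$ are independent linear conditions over $\mathbb F_2$. Exactly half of the allowed strings $Q$ then anticommute with $F$, and $\Ex[QFQ]=0$. Averaging over the $\theta_n$ removes every off-diagonal entry of $U_I$ and $U_E$ in the number basis. Hence $\Ex[G^\dagger UG]$ is a scalar on each sector. Since $G$ commutes with $\rho_j$, this scalar is $\tr(\rho_jU)$. The $R$ steps are independent, so we obtain the exact formula
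\begin{equation}
e^{iKt}\,\Ex V(t)=\sum_jz_j^R\,\Pi_j,\qquad
z_j=\tr\big[W\rho_jW^\dagger e^{-i(H-h_j)\tau}\big].
\end{equation}
By the spectral theorem, $z_j$ is the mean of $e^{-ix\tau}$ for a real random variable $x$ with mean zero and variance $v_j$. Thus $|z_j|\le1$, and the inequality $|e^{-iy}-1+iy|\le y^2/2$ gives $|1-z_j|\le v_j\tau^2/2$. Consequently $|1-z_j^R|\le R|1-z_j|\le v_jt^2/(2R)$. Both $V(t)\psi$ and $e^{-iKt}\psi$ are unit vectors, so
\[
\Ex\big\|V(t)\psi-e^{-iKt}\psi\big\|^2
=2\sum_j\operatorname{Re}(1-z_j^R)\,\|\Pi_j\psi\|^2
\le\frac{t^2}{R}\sum_jv_j\|\Pi_j\psi\|^2.\qedhere
\]
\end{proof}

\section{Robust frequency estimation}

For completeness we give the doubling argument of Refs.~\cite{Higgins,KLY,Li}, in the form used above.

\begin{proof}[Proof of Lemma~\ref{lem:rfe}]
Let $J=\lceil\log_2(10/\epsilon)\rceil$. At stage $\ell=0,\dots,J-1$, perform each type of run $M_\ell=216(J-\ell)$ times with $t=2^\ell$. Let $Z_\ell$ be the complex number whose real and imaginary parts are the two sample means. Set
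\begin{equation}
f_0=0,\qquad f_{\ell+1}=f_\ell+2^{-\ell}\arg\big(e^{-i2^\ell f_\ell}Z_\ell\big),
\end{equation}
with $\arg\in(-\pi,\pi]$ and $\arg0=0$, and output $f_J$. The number of runs is $216J(J+1)=\cO(\log^2\epsilon^{-1})$. Their total duration is at most $\sum_\ell2M_\ell2^\ell\le864\cdot2^J=\cO(\epsilon^{-1})$.

Call a stage \emph{good} if each of its two sample means is within $1/6$ of the average of the corresponding conditional means. By the Azuma--Hoeffding inequality, an average of $M$ outcomes $\pm1$ deviates from the average of their conditional means by more than $u$ with probability at most $2e^{-Mu^2/2}$. So stage $\ell$ is bad with probability at most $4e^{-M_\ell/72}=4e^{-3(J-\ell)}$.

At a good stage, $|Z_\ell-e^{i2^\ell f}|\le7\sqrt2/12<\sin1$. Hence $Z_\ell$ is a positive multiple of $e^{i(2^\ell f+\gamma)}$ for some $|\gamma|<1$. If also $|f-f_\ell|\le2^{1-\ell}$, then $|2^\ell(f-f_\ell)+\gamma|<3<\pi$, and therefore $f_{\ell+1}=f+2^{-\ell}\gamma$. By induction, $|f-f_\ell|\le2^{1-\ell}$ whenever all stages before $\ell$ are good.

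If every stage is good, the final error is at most $2^{1-J}$. If $\ell$ is the first bad stage, the remaining updates total at most $2\pi\,2^{-\ell}$ in absolute value, so the final error is at most $(2+2\pi)2^{-\ell}<9\cdot2^{-\ell}$. Since $4e^{-3}<1/5$,
\[
\Ex(f_J-f)^2\le4^{1-J}+\sum_{\ell=0}^{J-1}81\cdot4^{-\ell}\cdot4e^{-3(J-\ell)}
\le4^{-J}\Big(4+324\sum_{p\ge1}5^{-p}\Big)=85\cdot4^{-J}<\epsilon^2.\qedhere
\]
\end{proof}

\end{document}
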